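\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}

\title{Limitations on Black-box, Barely Trusted, Human-level Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Panigrahy and Sharan proved that a person who holds the code of an AI system, and rightly trusts it never to make a false claim, can provably solve an instance that the system cannot. We show that neither the code nor perfect accuracy is needed. For a deterministic system known only to have at most $k$ bits, we give an interview of any length $q\ge k+1$ that produces such an instance, provided that just $k+1$ of the $q$ responses are not false. The threshold $k+1$ is optimal up to an additive constant. The result covers program verification, planning and graph reachability. For the first two tasks, a second construction handles randomized and non-terminating systems with a known bound on their errors. It also shows that an accurate system can be beaten on all but $O(\sqrt{kq})$ of $q$ questions, and we prove that this loss is optimal for $k\le q\le 2^{k/4}$.
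\end{abstract}

\section{Introduction}

Panigrahy and Sharan \cite{PS} showed that an AI system cannot be at once accurate, trusted and capable of human-level reasoning. They write a program that consults the system about itself and then contradicts it. Anyone who trusts the system can work out what this program does, while the system has to abstain.

The argument makes two strong demands. The human must hold the complete code of the system, weights included, because the hard instance contains that code. The system must also be entirely free of errors, because one error on the hard instance breaks the proof. Deployed systems are often accessible only through queries, and they make mistakes. In this work we remove both demands and determine how much trust is really required. We begin with the definitions, which follow \cite{PS} apart from the notions of size, error count and interview.

\begin{definition}[AI system]
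An AI system is a program, possibly randomized, which receives an instance of a task and answers it, abstains, or runs forever. It is \emph{well-behaved} if it terminates on every input. Its \emph{size} is its length in bits.
\end{definition}

Our tasks have two possible answers. The size includes any stored weights or data. The human will know only an upper bound $k$ on it.

\begin{definition}[Accuracy]
A response is \emph{false} if it is the wrong answer. An abstention is not false. A system \emph{errs} on an instance if it gives a false response to it with positive probability, and is \emph{accurate} if it errs on no instance.
\end{definition}

Without the code, the human has to learn about the system by questioning it.

\begin{definition}[Interview]
An \emph{interviewer} is a deterministic algorithm which is given $k$, and possibly other stated parameters. It adaptively puts distinct instances to the system. On every sequence of responses it stops and outputs a list of \emph{claims}, each consisting of an instance and an answer. A claim \emph{beats} a deterministic system if the answer is correct and the system does not give it. The interviewer \emph{defeats} the system if it makes at least one claim and all its claims beat the system.
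\end{definition}

\begin{definition}[Trust and human-level reasoning]
An individual \emph{trusts} a statement about the correctness of a system's responses if they use it as a premise in proofs. Their other premises about the system are its stated type and resource bounds, and the responses they have seen. The system is \emph{not a human-level reasoning system} if such an individual, from true premises, can prove the answer to an instance which the system solves with probability $0$.
\end{definition}

Suppose we prove that an interviewer defeats every system of size at most $k$ with some correctness property. An individual who trusts that property can conduct the interview and apply our proof to the transcript. A system which has the property, and is trusted to have it, is therefore not a human-level reasoning system. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $A$ be a system of size at most $k$ whose code is unknown. The following hold for program verification and for planning.
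\begin{enumerate}[label=(\alph*)]
\item Let $A$ be deterministic and well-behaved. For every $q\ge k+1$, an interview of $q$ questions defeats $A$ provided that at least $k+1$ of the $q$ responses are not false. The same holds for graph reachability if $A$ responds within a known time $T$, using graphs with $2^k\,T\cdot\poly(q,\log T)$ vertices.
\item Let $A$ be arbitrary, possibly randomized and non-terminating, and suppose it errs on at most $m$ instances. There are infinitely many instances which $A$ solves with probability $0$, and whose answers can all be proved from the bounds $k,m$ and at most $m+1$ responses of $A$.
\item Let $A$ be deterministic, well-behaved and accurate. For every $q$, there is an interview of $q$ questions in which every claim beats $A$, and all but at most $2\sqrt{(k+1)q}+k+2$ of the questions are claimed.
\end{enumerate}
The interviewers run in time polynomial in $k$, $q$ and $\log T$.
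\end{theorem}

By part (a), $k+1$ questions defeat an accurate system, and $m+k+1$ questions defeat a system with $m$ errors. With $q=100(k+1)$, it is enough to trust that at most $99\%$ of the responses in the interview are false. Nothing is assumed about correctness outside the interview. Part (c) strengthens the conclusion from one instance to almost all of a long test.

Our second result shows that these bounds cannot be improved, whatever the task and however much computation the interviewer uses.

\begin{theorem}\label{thm:lower}
Fix any task and any interviewer $I$. There is a constant $c=O(|I|+1)$ such that the following hold for all large $k$. All systems here are deterministic, well-behaved and of size at most $k$.
\begin{enumerate}[label=(\alph*)]
\item Some system answers the first $k-c$ questions correctly (all of them, if there are fewer) and is not defeated. If its interview has at most $k-c$ questions, it is accurate.
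\item Let $I$ also receive $q$, where $k\le q\le 2^{k/4}$, and ask $q$ questions. Suppose that for every accurate system, all claims beat the system and at most $L$ questions are unclaimed. Then $L\ge\frac14\sqrt{q\lfloor k/4\rfloor}$.
\item If $I$ defeats every accurate system using $r$ rounds of at most $d$ simultaneous questions, then $(d+1)^r\ge 2^{k-c}$. Conversely, $(d+1)^r\ge2^{k+1}$ suffices for program verification and planning.
\end{enumerate}
\end{theorem}

Thus the number of responses that must be trusted is $k\pm O(1)$. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:technical}--\ref{sec:most}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\section{Related Work}

\paragraph{G\"odelian limits on AI.}
Our starting point is \cite[Theorem 1.5]{PS}. That paper also treats calibrated systems, in a result which again uses the code and constrains the system on every instance. We do not study calibration. P\'erez-Acle \cite[Proposition 3.10]{PA} shows that a sound $n$-bit safety verifier misses a safe program of $n+O(1)$ bits, which is computed from the verifier's code. Other recent computability barriers concern abstention \cite{Im} and the verification of alignment \cite{GM}. The dependence of such arguments on knowing the program goes back at least to Benacerraf's reply \cite{Be} to Lucas \cite{Lu}. We know of no earlier result that obtains a provably solved hard instance from a size bound and trusted responses alone, or that determines how many responses must be trusted.

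\paragraph{Incompleteness from description length.}
Chaitin \cite{Ch} showed that the size of a sound theory limits the complexity lower bounds it can prove. Bienvenu, Desfontaines and Shen \cite[Theorem 3.1]{BDS}, building on earlier work, show that every algorithm fails on a positive fraction of the halting problem of an optimal machine. These results establish that failures exist, but do not give the user a proof of the answer to a failed instance. Kritchman and Raz \cite{KR} derive the second incompleteness theorem by turning a provable bound on the number of incompressible strings into a strictly better bound. Lemma~\ref{lem:counter} adapts their step to an unknown system that may err. Its self-referential counter is also in the spirit of Woodin's universal algorithm \cite{Wo}.

\paragraph{Halving and refuters.}
Majority voting over a list of hypotheses goes back to Barzdin and Freivald \cite{BF}. For its use in diagonalization, see Kannan \cite{Ka} and Alon et al.\ \cite{ABLMM}. Ordinary halving shows that a system fails somewhere on a test. Our version also identifies a failed question and its answer, without running any candidate system. Algorithms that find counterexamples to a given algorithm are called refuters. Atserias \cite{At} studied black-box refuters for SAT, and Chen et al.\ \cite{CJSW} showed that efficient refuters often imply major lower bounds. Theorem~\ref{thm:barrier} is a result of the latter kind. It uses the standard link between explicit incompressible strings and circuit lower bounds (see \cite{Ko}).

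\section{Technical Results}\label{sec:technical}

Programs are binary strings run by a fixed multi-tape universal machine, whose steps measure time. We make the usual assumption that each Turing machine $F$ has a prefix $\pi_F$ such that the program $\pi_Fu$ computes $x\mapsto F(u,x)$, with a polynomial slowdown whose degree does not depend on $F$. The \emph{candidates} are the $N=2^{k+1}-1$ programs of at most $k$ bits.

\begin{definition}[Encoding halting]\label{def:encode}
A task \emph{encodes halting} if there is a computable injective map $R$ from deterministic input-free programs to instances, such that a fixed one of the two answers is correct for $R(P)$ exactly when $P$ halts.
\end{definition}

For such a task we call the two answers `halts' and `does not halt'. To \emph{ask} $P$ means to ask $R(P)$.

\subsection{Program verification}

\begin{definition}[Program verification]
Given a program, decide whether it is well-behaved.
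\end{definition}

This task encodes halting: let $R(P)$ ignore its input and run $P$. Alternatively, let $R(P)$ on input $t$ simulate $P$ for $t$ steps, and loop forever exactly if $P$ has halted. Under the second map, `well-behaved' means `does not halt'. So in each of our constructions the hard instances can be made well-behaved programs, as they are in \cite{PS}.

\begin{theorem}\label{thm:halving}
For every task that encodes halting and every $q\ge k+1$, there is an interview of $q$ questions which defeats every deterministic, well-behaved system of size at most $k$ that gives at least $k+1$ responses that are not false.
\end{theorem}

The idea is to make a question halt when many of the remaining candidates decline to say that it halts. Each response that is not false then either halves a bound on the number of candidates, or passes over a halting question. Once a halting question has been passed over, we make all later questions halt as well. The interviewer need not know when this happened: it claims the last question that was passed over.

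\begin{proof}
We use a program $P_w$ for each binary string $w$, where $w$ records the responses so far. We first define the behavior we want, relative to an arbitrary family of program texts $(P_w)$.

Run all candidates with their random bits set to zero. A candidate \emph{affirms} $P_w$ if it outputs `halts'. It \emph{declines} $P_w$ if it terminates with any other output. Write $u\preceq w$ if $u$ is a prefix of $w$. A candidate \emph{follows} $w$ if it affirms $P_u$ whenever $u1\preceq w$ and declines $P_u$ whenever $u0\preceq w$. Let $n(w)$ be the number of candidates that follow $w$. Then $n(w0)+n(w1)\le n(w)$.

Define the following by induction on the length of $w$.
\begin{itemize}
\item $w$ is \emph{open} if there is no good $u$ with $u0\preceq w$.
\item $\ell(w)$ is the number of proper prefixes $u$ of $w$ such that $u0\preceq w$ or $u$ is good.
\item $w$ is \emph{good} if it is not open, or if $n(w0)\ge 2^{k-\ell(w)}$.
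\end{itemize}

Now consider Algorithm~\ref{alg:halving}. Let $P_w$ be the input-free program $\textsc{Halving}(\textsc{Halving},k,w)$. This fixes the texts $P_w$, and with them the function $n$ and the good strings.

\begin{algorithm}[h]
\caption{The halving questions}\label{alg:halving}
\begin{algorithmic}[1]
\Procedure{Halving}{$X,k,w$}
\State For each $u\preceq w$, let $P_u$ be the text of the program $X(X,k,u)$
\For{$t=1,2,\dots$}
\State Ask every candidate every $P_u$ with $u\preceq w$, allowing $t$ steps per run
\State For each $u\preceq w$, let $n_t(u0)$ count the candidates seen to follow $u0$
\If{$w$ is good when $n_t$ is used in place of $n$}
\State \Return 0
\EndIf
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:good}
$P_w$ halts if and only if $w$ is good.
\end{lemma}

\begin{proof}
Only finitely many runs are involved, so for large $t$ we have $n_t(u0)=n(u0)$ for all $u\preceq w$. Hence $P_w$ halts if $w$ is good.

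For the converse, fix $t$ and use a subscript $t$ for the notions defined from $n_t$. We show by induction on length that every good$_t$ prefix $u$ of $w$ is good. By the induction hypothesis, $\ell_t(u)\le\ell(u)$, and if $u$ is not open$_t$ then it is not open. In the remaining case,
\[
n(u0)\ \ge\ n_t(u0)\ \ge\ 2^{k-\ell_t(u)}\ \ge\ 2^{k-\ell(u)} .
\]
In both cases $u$ is good.
\end{proof}

\begin{lemma}\label{lem:count}
If $w$ is open, then $n(w)<2^{k+1-\ell(w)}$.
\end{lemma}

\begin{proof}
We use induction on length. For the empty string the claim is $N<2^{k+1}$. Prefixes of open strings are open, so it remains to pass from $u$ to an open string $w\in\{u0,u1\}$. There are three cases.
\begin{enumerate}
\item $w=u0$. Since $w$ is open, $u$ is not good. So $n(w)<2^{k-\ell(u)}$, and $\ell(w)=\ell(u)+1$.
\item $w=u1$ and $u$ is good. Since $u$ is open, $n(u0)\ge2^{k-\ell(u)}$. So $n(w)\le n(u)-n(u0)<2^{k-\ell(u)}$, and $\ell(w)=\ell(u)+1$.
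\item $w=u1$ and $u$ is not good. Then $n(w)\le n(u)$ and $\ell(w)=\ell(u)$.\qedhere
\end{enumerate}
\end{proof}

The interviewer starts with $w$ empty and repeats the following $q$ times: ask $P_w$, then append $1$ to $w$ if the system $A$ affirms and $0$ if it declines. At the end it claims that the last declined program halts, if there is one.

Let $w$ be the final string. By Lemma~\ref{lem:good}, a response to $P_u$ that is not false is either a decline, or an affirmation with $u$ good. Hence $\ell(w)\ge k+1$. Also $n(w)\ge1$, because $A$ is a candidate and follows $w$. By Lemma~\ref{lem:count}, $w$ is not open, so some good $u$ satisfies $u0\preceq w$.

Let $P_v$ be the last declined program. Either $v=u$, or $u0\preceq v$ and $v$ is not open. In both cases $v$ is good. Thus $P_v$ halts, and $A$ does not say so.
\end{proof}

We record two features of the proof.
\begin{itemize}
\item The candidates may be replaced by any explicit list of fewer than $2^{k+1}$ programs that contains $A$. For the list $\{A\}$, with $k=0$ and $q=1$, the only question halts exactly when $A$ declines it. This is the program of \cite[Figure 1]{PS}.
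\item The system may remember the conversation. Define `follows' by replaying the conversation with each candidate. The same proof then finds a question that $A$ failed when it was asked.
\end{itemize}

\subsection{Planning}

\begin{definition}[Planning]
Given a start state, a goal state and a program computing the effect of each move in each state, decide whether some sequence of moves leads from the start to the goal.
\end{definition}

We use the reduction of \cite{PS}. The states of $R(P)$ are the configurations of $P$ together with a goal state. The only move executes one step of $P$, or leads from a halting configuration to the goal. So planning encodes halting, and Theorem~\ref{thm:halving} applies. The human also knows the plan, which is to repeat the only move.

Every non-trivial property of the partial function computed by a program encodes halting as well. Choose a program $G$ that differs from the nowhere-defined function with respect to the property, and let $R(P)$ run $P$ and then $G$. All our results for tasks that encode halting therefore apply to these properties.

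\subsection{Graph reachability}

\begin{definition}[Graph reachability]
Given a source and a sink in a finite directed graph whose adjacency lists are computed by a given program, decide whether the sink is reachable from the source.
\end{definition}

As in \cite{PS}, the vertices of our graphs are the configurations visited by a computation, together with a sink.

\begin{theorem}\label{thm:reach}
The conclusion of Theorem~\ref{thm:halving} holds for graph reachability, for systems that respond within a known number $T$ of steps. Each question has length $O(q+\log T)$ and describes a graph with at most $2^k\,T\cdot\poly(q,\log T)$ vertices.
\end{theorem}

\begin{proof}
For a machine description $X$, let $x(X,k,T,w)$ be the instance given by the run of $X$ on $(X,k,T,w)$. Its source is the initial configuration, and an accepting configuration has an edge to the sink.

Let $F$ be a Turing machine which, on input $(X,k,T,w)$, performs only round $t=T$ of Algorithm~\ref{alg:halving}. It uses $x(X,k,T,u)$ in place of $P_u$ and `reachable' in place of `halts'. It accepts if $w$ is good with respect to $n_T$, and rejects otherwise. The questions are $x_w=x(F,k,T,w)$ for $|w|<q$.

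Define affirming, declining and $n$ using runs of at most $T$ steps. Then the sink of $x_w$ is reachable exactly when $w$ is good, which replaces Lemma~\ref{lem:good}. The system follows its transcript, so the rest of the proof is unchanged. Finally, $F$ simulates fewer than $2^{k+1}q$ runs, each at a cost of $T\cdot\poly(q,\log T)$ steps. This bounds the number of vertices.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}(a). When the code is known, graphs of size about $T$ suffice \cite{PS}. In Appendix~\ref{app:barrier} we show that an efficient interviewer with graphs of polynomial size would imply exponential circuit lower bounds, and hence $\mathsf P=\mathsf{BPP}$.

\section{Impossibility Result for Randomized Systems}\label{sec:random}

A randomized system can follow many transcripts, so the count in Lemma~\ref{lem:count} no longer applies. For Theorem~\ref{thm:main}(b) we use questions arranged in levels, such that trusting an answer at one level settles the level below it. Fix a task that encodes halting, and let $Q_{j,i}=\textsc{Counter}(\textsc{Counter},k,m,j,i)$ for $j,i\ge0$. We call $j$ the \emph{level}. The index $i$ only makes the texts distinct.

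\begin{algorithm}[h]
\caption{The counter questions}\label{alg:counter}
\begin{algorithmic}[1]
\Procedure{Counter}{$X,k,m,j,i$}
\State $g\gets0$; \ $\mathcal C\gets$ the set of candidates
\While{$g\le j$}
\State Enumerate all finite traces of all $B\in\mathcal C$ on the questions $X(X,k,m,g,i')$, $i'\ge0$
\State Wait until some $B$ is seen to output `does not halt' for $m+1$ different $i'$
\State Remove this $B$ from $\mathcal C$; \ $g\gets g+1$
\EndWhile
\State \Return 0
\EndProcedure
\end{algorithmic}
\end{algorithm}

The enumeration uses a fixed order that does not depend on $j$ or $i$. So all the $Q_{j,i}$ run the same process, and differ only in when they stop it. If it is never stopped, the process eventually waits forever at some value $g^*$, since $\mathcal C$ is finite. Thus
\begin{equation}\label{eq:level}
Q_{j,i}\text{ does not halt}\iff g^*\le j .
\end{equation}
A system \emph{endorses} level $j$ if, for at least $m+1$ values of $i$, it outputs `does not halt' on $Q_{j,i}$ with positive probability.

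\begin{lemma}\label{lem:counter}
Let $A$ have size at most $k$ and err on at most $m$ instances. Then $g^*\le N-1$. If $A$ endorses level $j$, then $g^*\le j-1$.
\end{lemma}

\begin{proof}
By \eqref{eq:level}, a system that endorses a level below $g^*$ errs on at least $m+1$ instances. So $A$ endorses no such level. Every removed candidate does endorse such a level, so $A$ is never removed. Exactly $g^*$ candidates are removed, which gives $g^*\le N-1$. Finally, $A$ does not endorse level $g^*$, since otherwise the wait at $g=g^*$ would end.
\end{proof}

Put $M=2^{k+1}$. Since $g^*\le M-1$, we may regard level $M$ as endorsed by convention. Since $g^*\ge0$, level $0$ is never endorsed by $A$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $j\ge1$ be the least level that $A$ endorses. The endorsement is witnessed by $m+1$ responses of $A$, or by none if $j=M$. From these responses, Lemma~\ref{lem:counter} and \eqref{eq:level} prove that no $Q_{j-1,i}$ halts. But $A$ does not endorse level $j-1$. So for all but at most $m$ values of $i$, it solves $Q_{j-1,i}$ with probability $0$.
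\end{proof}

The following notes explain how the responses are obtained, and what happens when the code is known.
\begin{itemize}
\item Suppose an individual asks each $Q_{j,i}$ with $j<M$ infinitely often, in independent runs with time limits tending to infinity. With probability $1$ they see the required responses after finitely many runs, although they need not know that no lower level will ever be endorsed.
\item For $m=0$ there is also a fast search. Start with $\lo=0$ and $\hi=M$. Ask $Q_{j,0}$ at the midpoint $j$ a total of $\lceil\epsilon^{-1}\ln((k+1)/\delta)\rceil$ times, with a fixed time limit. Set $\hi=j$ if `does not halt' is seen, and $\lo=j$ otherwise. After $k+1$ stages $\hi=\lo+1$, and Lemma~\ref{lem:counter} proves that $Q_{\lo,0}$ does not halt. This conclusion is always correct. By a union bound over the stages, with probability at least $1-\delta$ the chance that $A$ solves this instance within the time limit is below $\epsilon$.
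\item With the candidate list $\{A\}$ and $m=0$, Lemma~\ref{lem:counter} gives $g^*=0$ without any response. This recovers the theorem of \cite{PS} for program verification and planning.
\end{itemize}

\section{Impossibility Result for Almost All Questions}\label{sec:most}

We now prove Theorem~\ref{thm:main}(c), using the counter questions with $m=0$. It is not enough to do a binary search and then stay at the level found. The system may answer a later question at that level and force a new search. We arrange instead that each answer is paid for by many abstentions.

\begin{algorithm}[h]
\caption{An interview in which almost all questions are claimed}\label{alg:descend}
\begin{algorithmic}[1]
\Procedure{Descend}{$a,e$}
\If{$e=0$}
\State Ask new questions of level $a$ until one is answered `does not halt'
\Else
\State Ask up to $D$ new questions of level $a$, returning at once on a `does not halt'
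\State \Call{Descend}{$a+2^{e-1},e-1$}
\State \Call{Descend}{$a,e-1$}
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Set $D=\lceil\sqrt{q/(k+1)}\rceil$ and run $\textsc{Descend}(0,k+1)$. At any moment let $\hi$ be the least level at which $A$ has answered `does not halt', or $M$ if there is none. By induction on $e$, a call $\textsc{Descend}(a,e)$ that starts with $\hi=a+2^e$ starts its subcalls under the same condition, and has $\hi=a$ when it returns. Level $0$ is never endorsed, so the top call never returns.

Stop after $q$ responses. Claim `does not halt' for each question of level at least $\hi-1$ to which $A$ did not give this answer. By Lemma~\ref{lem:counter}, every claim beats $A$. There are two kinds of unclaimed questions.
\begin{enumerate}
\item \emph{Questions answered `does not halt'.} Each ends a different call that has no subcalls. A call with subcalls has asked $D$ questions of its own, so there are at most $q/D$ such calls. The call tree is binary, so it has at most $q/D+1$ leaves.
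\item \emph{Questions of level below $\hi-1$.} A finished call has $a\ge\hi$, and an unfinished call with $e=0$ has $a\ge\hi-1$. So these questions belong to unfinished calls with $e\ge1$. There are at most $k+1$ such calls, each with at most $D$ questions of its own.
\end{enumerate}
The total is at most $q/D+1+(k+1)D\le2\sqrt{(k+1)q}+k+2$.
\end{proof}

\section{Optimality of the Bounds}\label{sec:lower}

A \emph{table} is a system that gives stored answers on finitely many instances and abstains on the rest. Our tables have short programs because they recompute their entries by simulating the interviewer $I$.

We use the following size estimate. Suppose a fixed algorithm computes a table from $I$, $k$ and a string of exactly $k-c+1$ bits. Encode $I$ and $c$ in self-delimiting form and append the string. The value of $k$ can be recovered from $c$ and the length of the string. So the table has a program of size at most
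\begin{equation}\label{eq:size}
k-c+2|I|+2\log_2(c+1)+O(1)\ \le\ k
\end{equation}
for a suitable $c=O(|I|+1)$.

\subsection{The number of trusted responses}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We may assume that $I$ makes at most one claim, since discarding all claims but the first preserves defeat. Answer $I$ correctly for $k-c$ questions, or until it stops. Let $\sigma$ be the string of these answers, padded to length $k-c$. We describe an undefeated table using $\sigma$ and one more bit, which suffices by \eqref{eq:size}.

Suppose $I$ asks no further question. Store the questions with their correct answers. If there is a claim, store its instance with the correct answer, which is supplied by the extra bit. This table is accurate and is not defeated.

Otherwise, let $\Lambda$ be the set of complete transcripts that begin with $\sigma$ and contain no abstention. Since $I$ always stops, $\Lambda$ is finite by K\"onig's lemma, and it can be computed from $I,k,\sigma$. For $\lambda\in\Lambda$, let $B_\lambda$ store the questions and answers of $\lambda$, and also the claim of $\lambda$ if its instance was not asked. The interview with $B_\lambda$ has transcript $\lambda$. There are two cases.
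\begin{enumerate}
\item Two transcripts in $\Lambda$ claim opposite answers for the same instance. Take the first such pair. Use the extra bit to select the transcript $\lambda$ whose claim is wrong. Then $B_\lambda$ is not defeated.
\item The claims in $\Lambda$ are consistent. After $\sigma$, give each question the answer claimed for it in $\Lambda$, or a default answer if it is never claimed. Let $\lambda$ be the resulting transcript. If it has no claim, we are done. If its claim concerns one of the first $k-c$ questions, then $B_\lambda$ solves that instance. Otherwise $B_\lambda$ outputs exactly the claimed answer. So $B_\lambda$ is not defeated.\qedhere
\end{enumerate}
\end{proof}

If $I$ asks at most $q$ questions, this table is accurate or errs on at most $q-(k-c)+1$ instances. Building a parameter $m$ into $I$ costs $O(\log(m+2))$ bits. So defeating all systems with at most $m$ errors takes $m+k-O(\log(m+2))$ questions, against the $m+k+1$ of Theorem~\ref{thm:main}(a).

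\subsection{The number of unclaimed questions}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Put $h=\lfloor k/4\rfloor$, $D=\lfloor\sqrt{q/h}\rfloor\ge1$ and $W=\lfloor q/(hD)\rfloor\ge1$. Suppose that $L<\frac14\sqrt{qh}$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$,
\begin{equation}\label{eq:blocks}
hD/2>L\qquad\text{and}\qquad Wh/2\ \ge\ q/(4D)>L .
\end{equation}
Divide the first $WhD$ positions of the interview into $W$ consecutive \emph{windows}. Divide each window into $h$ consecutive \emph{blocks} of $D$ positions.

We construct a sequence of tables, starting with the empty table. Every entry of a table will be asked in the interview with that table. Call a block \emph{filled} if the current table answers a question in it. Process the windows in order, repeating the following step on the current window for as long as possible.
\begin{quote}
Simulate the interview with the current table. Find the first claimed question $x$ that lies in an unfilled block of the current window. The next table consists of the entries that were asked before $x$, together with $x$ and its claimed answer.
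\end{quote}
Questions are distinct. So the new interview agrees with the old one until $x$ is asked, and the new table abstains on every question after $x$. Earlier blocks are unchanged and the block of $x$ becomes filled. The $h$-bit vector that records the filled blocks of the window therefore increases lexicographically. Each window takes fewer than $2^h$ steps, and there are fewer than $W2^h\le2^{k/2}$ steps in total.

Each table can be computed from $I$, $k$, $q$ and its position in the sequence. Its size is thus at most $k/4+k/2+O(\log k)\le k$ for large $k$. By induction every table is accurate, because each new entry is a claim made against an accurate system of size at most $k$. Hence the hypothesis on $I$ applies to every table in the sequence.

When a window is finished, all $D$ questions in each of its unfilled blocks are unclaimed. By \eqref{eq:blocks}, fewer than $h/2$ of its blocks are unfilled. Later steps do not change this window. So the last table correctly answers more than $Wh/2>L$ questions. No claim about these questions can beat it, so they are all unclaimed. This is a contradiction.
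\end{proof}

\subsection{The number of rounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $B_0$ be the empty table. Let $B_{i+1}$ be $B_i$ together with the first claim made against $B_i$. By \eqref{eq:size} and induction, each $B_i$ with $i<2^{k-c}$ has size at most $k$, is accurate, and is defeated. For $j>i$, the table $B_j$ solves the first instance claimed against $B_i$. So these $2^{k-c}$ tables have distinct transcripts.

The tables are nested. Given the earlier rounds, they therefore produce at most $d+1$ different response vectors in the next round. Hence there are at most $(d+1)^r$ transcripts.

For the converse, use the counter questions with $m=0$, starting from $\lo=0$ and $\hi=M$. In each round, ask $Q_{j,0}$ at up to $d$ levels $j$ that cut $[\lo,\hi]$ into pieces of length at most $\lceil(\hi-\lo)/(d+1)\rceil$. Keep the lowest piece whose upper end is $\hi$ or was answered `does not halt'. After $r$ rounds $\hi=\lo+1$, so $Q_{\lo,0}$ does not halt by Lemma~\ref{lem:counter}. The system does not say so: either it was asked and did not, or $\lo=0$.
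\end{proof}

\section{Discussion}

Keeping a system's code secret does not avoid the limitation found in \cite{PS}, and neither does allowing it a known number of errors. We close with some comments on the remaining assumptions.

\begin{itemize}
\item \emph{The size bound is needed.} Let $\mathcal T$ be a true, computably axiomatized extension of Peano arithmetic. Consider the system that samples a string from a distribution with full support, and answers only if the string is a $\mathcal T$-proof of that answer. It is accurate. Any finite record of its responses could also come from a table of $\mathcal T$-provable answers that abstains with probability $1/2$. So $\mathcal T$ already proves the premise ``some accurate system can produce this record''. Every answer derived in $\mathcal T$ from that premise is one the system gives with positive probability.

\item \emph{Proof and guessing.} By Chaitin's theorem, a person can pick a long random string and guess that it is nearly incompressible. The guess is probably right, and no small accurate system will confirm it, but the person has no proof. Our claims follow from the stated premises with certainty. Theorem~\ref{thm:lower} concerns deterministic interviewers and does not restrict such guessing.

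\item \emph{Scope.} The threshold of $k+1$ trusted responses and the reachability result are for deterministic systems. These include systems with a fixed random seed counted in their size. For general randomized systems we use the stronger premise of Theorem~\ref{thm:main}(b). The questions in Theorem~\ref{thm:main}(c) are chosen adaptively, and many are equivalent to one another. That result says nothing about performance on naturally occurring instances.
\end{itemize}

\appendix

\section{Additional results}\label{app:barrier}

We characterize when the factor $2^k$ in Theorem~\ref{thm:reach} can be replaced by a polynomial, for systems that run in polynomial time. An instance here is a pair $(P,S)$, consisting of a deterministic input-free program and a number in binary. It describes the graph of the first $S$ steps of $P$, whose sink is reachable exactly when $P$ halts within $S$ steps. The exponent of the interviewer's running time must be independent of the system's. This prevents it from winning with a question too long to read.

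\begin{theorem}\label{thm:barrier}
The following are equivalent, where $a,b$ range over positive integers and the degree of $\poly(k)$ may depend on $b$.
\begin{enumerate}[label=(\roman*)]
\item There is an $a$ such that, for every $b$, some interviewer runs in time $O(k^a)$, uses only instances with $S\le\poly(k)$, and for all large $k$ defeats every accurate deterministic system of size at most $k$ that responds within $k^b$ steps.
\item There is an $a$ such that, for every $b$, some deterministic algorithm prints in time $\poly(k)$ a string $z_k$ of length $O(k^a)$ which, for all large $k$, no deterministic program of at most $k$ bits prints within $k^b$ steps.
\end{enumerate}
Either statement implies that some language in $\mathsf E=\mathsf{DTIME}(2^{O(n)})$ requires circuits of size $2^{\Omega(n)}$ for all large $n$, and that $\mathsf P=\mathsf{BPP}$.
\end{theorem}

\begin{proof}
Let $\gamma$ be a large absolute integer constant covering the simulation overheads. Given $a$ and $b$, put $b'=\gamma(a+b+1)+1$.

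\emph{(i) implies (ii).} Run the interviewer for $b'$ with size bound $2k$, and answer its questions correctly. This takes time $\poly(k)$. Let $z_k$ list the answers, followed by the correct answer to the first claimed instance, if there is one. Its length is $O(k^a)$.

Suppose a program of at most $k$ bits prints $z_k$ within $k^b$ steps. A system can then recompute $z_k$, replay the interview, and act as the table of these instances and answers. For large $k$, it has size $k+O(\log k)\le2k$ and runs in time $O((k^a+k^b)^\gamma)\le(2k)^{b'}$. It is accurate and is not defeated, contradicting (i).

\emph{(ii) implies (i).} Take the algorithm for $b'$. Let $Z$ be the integer with binary expansion $1z_{2k}$, and put $n=k^{a+1}$. Then $Z<2^n$ for large $k$. For $0<j<2^n$, let $x_j$ be the instance whose program computes $Z$ and halts exactly when $Z\ge j$, with $S$ a polynomial bound on the time it needs to do so.

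The interviewer does a binary search from $\lo=0$ and $\hi=2^n$. At the midpoint $j$, it sets $\lo=j$ if the system answers `reachable' on $x_j$, and sets $\hi=j$ otherwise. It ends with $\hi=\lo+1$ and claims `reachable' for $x_{\hi}$ if $\hi<2^n$. It never computes $Z$, and it runs in time $O(n^\gamma)$, whose exponent does not depend on $b$.

Accuracy gives $Z\ge\lo$. If $Z=\lo$, then simulating the search with the system prints $z_{2k}$. This uses a program of $k+O(\log k)\le2k$ bits and $O((n+k^b)^\gamma)\le(2k)^{b'}$ steps, which is impossible for large $k$. So $\hi\le Z<2^n$. The sink of $x_{\hi}$ is therefore reachable, and the system was asked about it and did not say so.

\emph{The circuit lower bound.} Assume (ii), and increase $a$ by one so that $|z_k|<k^a$ for large $k$. Take $b=\gamma a+1$. For input length $n$, put $k=\lfloor2^{n/a}\rfloor$ and use $z_k10\cdots0$ as a truth table of length $2^n$. This defines a language in $\mathsf E$.

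A circuit with at most $\sqrt k$ gates for this truth table would give a program of $O(\sqrt k\log k)\le k$ bits that prints $z_k$ in $O(k^{\gamma a})\le k^b$ steps. So for all large $n$ the circuit size exceeds $\sqrt k=2^{\Omega(n)}$. Impagliazzo and Wigderson \cite{IW} proved that the existence of such a language in $\mathsf E$ implies $\mathsf P=\mathsf{BPP}$.
\end{proof}

\end{document}
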